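# Glass-Box Sorts: The Price of Interpretability in Characteristic-Based Portfolio Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much an investor gives up by holding one equal-weighted decile sort on an interpretable score instead of an unrestricted characteristic-based portfolio. The results concern population performance without trading costs. Stocks are i.i.d. given an aggregate shock, and characteristics have a density and are independent of that shock. First, sorts on additive scores with no interactions attain the maximal Sharpe ratio as the number of stocks grows. Second, we define the price of interpretability as the worst-case factor by which a sort needs more stocks to match the unrestricted optimum. Suppose there are $p$ independent characteristics, a fixed number of factors, and loadings with interactions of fixed order $k\ge2$ in a fixed basis. A score with $m\ge p$ pairwise interactions then has price $p^k/m$, up to logarithms. Without interactions the price is $O(p^k)$, and no smaller exponent holds for every fixed number of factors. Third, in a generic $K$-factor market with bounded loadings, any $K$ bounded, nondegenerate terms can be combined into an asymptotically efficient sort. A maximal Sharpe ratio therefore does not identify the explanation.

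**JEL Classification:** G11, G12, C14, C45

**Keywords:** Portfolio sorts, Sharpe ratio, interpretability, additive models, diversification

## 1 Introduction

What does an investor lose by insisting on a portfolio rule that she can read? A glass-box rule adds up effects of single characteristics and a few pairs, ranks stocks on the sum, and trades the extreme deciles with equal weights. An unrestricted rule can use interactions of any order and can size each position to hedge common risk. Bell, Kakhbod, Lettau, and Nazemi (2026) introduce AlphaGlass, which trains a rule of the first kind directly on the Sharpe ratio. They prove that it approaches the best Sharpe ratio *within its own class*. This leaves two questions: how far is that class from the unrestricted optimum, and what does a successful score reveal about the economy?

We answer both at the population level. In our markets, stocks are i.i.d. given an aggregate shock, and characteristics have a density and are independent of the shock. The benchmark is the best zero-cost portfolio whose weights depend arbitrarily on the characteristics of all stocks. We establish three results.

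First, interpretability has no price in the limit of many stocks. A single decile sort on a score with *no interactions* can reproduce the systematic payoff of any weighting rule, up to leverage. This requires no factor structure, no smoothness, and no independence among characteristics.

Second, and this is the main result, we find the price in a finite market. The restriction dilutes the desired payoff, so the investor needs more stocks to diversify idiosyncratic risk. Let $p$ characteristics be independent, let the number of factors be fixed, and let loadings involve up to $k\ge 2$ characteristics at a time in a fixed basis. With $m\ge p$ pairwise terms, a sort needs $p^k/m$ times as many stocks as the benchmark in the worst case, up to logarithms. With no pairwise terms, a factor of order $p^k$ suffices, and the exponent is sharp as the number of factors increases. The lower bounds hold for all measurable shape functions, so larger subnetworks cannot avoid them.

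Third, efficient explanations are far from unique. In a generic $K$-factor market with bounded loadings and many stocks, any $K$ bounded, nondegenerate terms can be combined into an efficient sort. With 91 such terms and five factors, a coefficient vector drawn at random has an average cosine of at least 0.96 with the nearest efficient one.

The closest work in asset pricing asks when *linear combinations* of characteristic portfolios span the efficient frontier (Kozak and Nagel, 2023; Filipović and Schneider, 2026). Daniel et al. (2020) show that sorts carry unpriced risk, which separate portfolios can hedge. Bryzgalova et al. (2025) and Wang et al. (2026) document gains from interaction portfolios, and the latter expand portfolio rules in an orthogonal product basis, as we do. We require one equal-weighted sort to do all of the exposure and hedging, so the feasible set is not a linear space. Our third result is a single-sort counterpart of the non-uniqueness of mimicking portfolios (Huberman et al., 1987; Lewellen et al., 2010).

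We also draw on work on interpretable models (Lou et al., 2013; Rudin, 2019). Borri et al. (2024) and Liu et al. (2026) apply the representation theorem of Kolmogorov (1957) to returns. That theorem uses several additive indices and free outer functions. Our first result borrows its idea of encoding a point in a sum, but has one index and a fixed outer rule. Other borrowed techniques are credited where they appear.

Section 2 sets up the model, Section 3 states the theorems, and Section 4 concludes. Appendix A contains the proofs.

## 2 Methodology

### 2.1 The market

Stock $l$ has characteristics $x_l\in[0,1]^p$ and next-period return $r_l$. Let $Z$ be the aggregate shock, of any dimension, and define

$$R(x)=\mathbb E[r_l\mid x_l=x,Z],\qquad \mu(x)=\mathbb E R(x),\qquad \varepsilon_l=r_l-R(x_l).$$

We maintain two assumptions.

- **Assumption A1 (Cross-section).** Given $Z$, the pairs $(x_l,r_l)$ are i.i.d. The characteristics are independent of $Z$, and their law $P$ has a density.
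- **Assumption A2 (Risk).** $\mathbb E[\varepsilon_l^2\mid x_l]\ge1$ and $\mathbb E r_l^2\le\kappa$, for a constant $\kappa\ge2$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. A mean-zero weight function $w$ has the random *systematic payoff* $\langle w,R\rangle$.

Finite-market rates require a measure of the complexity of loadings. Fix a finite orthonormal family of mean-zero functions on $[0,1]$, bounded by $M$, such as polynomials or step functions. Let $e_\alpha$ denote a product of $|\alpha|$ such functions, evaluated at distinct characteristics. Let $V_k$ be the span of the $e_\alpha$ with $|\alpha|\le k$, including constants. The next assumption is used only in Theorem 2.

- **Assumption A3 (Interactions of order $k$).** $P$ is uniform, and $R(x)=F_0+\sum_{a=1}^K\beta_a(x)F_a$, where $\beta_a\in V_k$ and the $F_a$ are square-integrable functions of $Z$.

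Factor means and covariances are otherwise unrestricted. A factor with zero variance represents a pure alpha.

### 2.2 Scores and sorts

Let $\mathcal S_m$ be the class of scores

$$s(x)=\sum_{i=1}^p f_i(x_i)+\sum_{\{i,j\}\in\mathcal I}f_{ij}(x_i,x_j),\qquad |\mathcal I|\le m,$$

with measurable terms and any choice of pairs $\mathcal I$. Among $n\ge10$ stocks, the sort holds the $\nu=\lfloor n/10\rfloor$ highest scores with weight $1/\nu$ and the $\nu$ lowest with weight $-1/\nu$. Ties are broken at random. Its return is $\pi_n(s)$, and

$$\mathrm{SR}^{(m)}_n=\sup_{s\in\mathcal S_m}\frac{\mathbb E\,\pi_n(s)}{\sqrt{\operatorname{Var}\pi_n(s)}}.$$

This is the hard sort on which AlphaGlass is evaluated. The benchmark $\mathrm{SR}^*_N$ is the supremum of the Sharpe ratio over all zero-cost portfolios of $N$ stocks whose weights are bounded, possibly randomized, functions of $(x_1,\dots,x_N)$.

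### 2.3 The price of interpretability

Let $L_m(p,k,K)$ be the infimum of the numbers $L\ge1$ such that, in every market satisfying A1–A3,

$$\mathrm{SR}^{(m)}_n\ge \mathrm{SR}^*_N\qquad\text{for all } N\ge10\text{ and } n\ge LN.$$

A price of $L$ means that a glass box with $LN$ stocks always does as well as any black box with $N$ stocks.

## 3 Theoretical properties of glass-box sorts

### 3.1 Large markets

**Theorem 1 (Additive sorts are asymptotically unrestricted).** *Under A1–A2:*

1. *For every mean-zero $w\in L^2(P)$, there are scores $s_n\in\mathcal S_0$ and constants $\lambda_n>0$ with $\lambda_n\pi_n(s_n)\to\langle w,R\rangle$ in $L^2$.*
2. *$\lim_n\mathrm{SR}^{(0)}_n=\lim_n\mathrm{SR}^*_n$, where the common limit may be infinite.*

Part 1 replicates payoffs, so it is not specific to the Sharpe ratio.

The result relies on the sorting step. Suppose that $P$ is uniform and the only loading is a product of three mean-zero functions of distinct characteristics. The least-squares return forecast in any $\mathcal S_m$ is then constant. A policy with weights linear in such a score, in the spirit of Brandt et al. (2009), has zero expected return. Yet sorts on additive scores attain the maximal Sharpe ratio in the limit.

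### 3.2 Finite markets

Constants $c,C>0$ below depend only on $k$, $\kappa$, and the basis. Constants $C_K$ may also depend on $K$.

**Theorem 2 (Price of interpretability).** *Fix $k\ge2$. For all sufficiently large $p$, with a threshold that may depend on $K$ and $\eta$ in parts 2 and 3:*

1. *Any number of factors: $L_{p-1}(p,k,K)\le Cp^{k-1}$ for every $K$.*
2. *The value of interactions: For every fixed $K\ge1$ and all $p\le m\le\binom p2$,*
$$\frac{c}{\log p}\,\frac{p^k}{m}\ \le\ L_m(p,k,K)\ \le\ C_K(\log p)^2\,\frac{p^k}{m}.$$
3. *No interactions: For every fixed $K$, $L_0(p,k,K)\le C_Kp^k$. For every $\eta>0$ there is $K_\eta$ such that $L_0(p,k,K)\ge p^{k-\eta}$ for $K\ge K_\eta$.*

Three features of the theorem matter economically.

- *Each tier of the architecture is worth a factor of about $p$.* The exponent of the price falls from $k$ to $k-1$ when $p$ interactions are added, and to $k-2$ when all pairs are added.
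- *Interactions serve as hedging instruments.* In the market behind the lower bound in part 3, an additive sort cannot take a large exposure to the priced factor without taking unpriced risk as well.
- *The shortfall can be large.* Each lower bound comes from markets in which the benchmark earns a Sharpe ratio of at least 0.7. Every sort in the class earns at most 0.1, even with the stated multiple of stocks.

The scores that achieve the upper bounds can oscillate rapidly. The theorems thus describe the limits of the additive-plus-pairs format, and they show that this format alone does not make a rule simple. The next result allows the terms to be as simple as one likes.

### 3.3 Efficient explanations

Fix bounded terms $g=(g_1,\dots,g_d)$ and consider scores $\theta^\top g$ with $|\theta|=1$. Call the terms *nondegenerate* if these scores have uniformly bounded densities. The characteristics themselves qualify when $P$ has a bounded density.

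Let $b(\theta)$ be the mean loading in the top population decile of $\theta^\top g$ minus the mean loading in the bottom decile.

**Theorem 3 (Abundance of efficient explanations).** *Assume A1–A2 and $R(x)=F_0+\beta(x)^\top F$. Let $\beta$ be bounded, and let $F\in\mathbb R^K$ have mean $\bar F\ne0$ and positive definite covariance $\Sigma$. Let $g$ be nondegenerate, with $d>K$. Call $\theta$ efficient if $b(\theta)$ is a positive multiple of $\Sigma^{-1}\bar F$. Then:*

1. *For efficient $\theta$, the Sharpe ratio of $\pi_n(\theta^\top g)$ converges to $(\bar F^\top\Sigma^{-1}\bar F)^{1/2}$, which no zero-cost portfolio exceeds.*
2. *Every $K$-dimensional subspace on whose unit sphere $b$ does not vanish contains an efficient $\theta$.*
3. *Replace $\beta$ by $\beta+Ag$. For Lebesgue-almost every $K\times d$ matrix $A$, every choice of $K$ of the terms has an efficient combination. Moreover, for $\theta$ uniform on the sphere,*
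$$\mathbb E\sup_{\theta^*\text{ efficient}}\theta^\top\theta^*\ \ge\ \sqrt{1-(K+1)/d}.$$

Two researchers who use disjoint sets of $K$ characteristics can thus both reach the maximal Sharpe ratio, each with an exact decomposition of the score. The convergence is not uniform in $\theta$: an efficient score with small exposure $b(\theta)$ needs many stocks. What distinguishes efficient explanations is their idiosyncratic risk per unit of exposure, which is the quantity that Theorem 2 prices.

## 4 Conclusion

In the markets studied here, the cost of a glass box is a need for more stocks. The Sharpe ratio loss vanishes in large markets. Under A3, the required multiple of stocks is, up to logarithms, the dimension of the space of possible loadings divided by the number $m\ge p$ of pairwise terms. The diversification that makes interpretability cheap also weakens it as evidence, because many unrelated scores become efficient.

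Our rates are worst-case orders with unoptimized constants. We do not determine the logarithmic factors, the price for $0<m<p-1$, or the rates under dependent characteristics. Estimation error, market timing, and trading costs lie outside the model.

## Appendix

## A Proofs of the theorems

### A.1 Preliminaries

In the proofs, a score may use independent stock-specific randomization. Let $U$ be the population rank of a stock's score, with ties broken at random, so that $U$ is uniform on $(0,1)$. Define

$$\psi_n(u)=\frac n\nu\Big[\Pr\big(\mathrm{Bin}(n-1,1-u)<\nu\big)-\Pr\big(\mathrm{Bin}(n-1,u)<\nu\big)\Big],\qquad w_n^s(x)=\mathbb E[\psi_n(U)\mid x].$$

The function $\psi_n$ is nondecreasing, has mean zero, and is bounded by 20. It converges in $L^2$ to $\psi=10(1\{u>0.9\}-1\{u<0.1\})$. At distance at least 0.03 from both cutoffs, it is within $Ce^{-cn}$ of $n\psi/(10\nu)$.

Call a score *regular* with constant $C_0\ge 1$ if $\mathbb E[r^2\mid U]\le C_0\kappa$ whenever $U$ is within 0.03 of a cutoff. Finally, let

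$$\Gamma(N)=\sup_{w\ne0,\ \langle w,1\rangle=0}\frac{\langle w,\mu\rangle}{\sqrt{\operatorname{Var}\langle w,R\rangle+\|w\|^2/N}}.$$

**Lemma 1.** *We have $\mathrm{SR}_N^*\le\Gamma(N)$. For any score, $\mathbb E[\pi_n(s)\mid Z]=\langle w_n^s,R\rangle$ and*

$$20/n\le\mathbb E\operatorname{Var}(\pi_n(s)\mid Z)\le C\kappa/\sqrt n.$$

*For a regular score, the upper bound improves to $CC_0\kappa/n$.*

*Proof.* For zero-cost weights $W_l$, put $w(x)=\sum_l\mathbb E[W_l\mid x_l=x]$. Then $w$ has mean zero, $\|w\|^2\le N\,\mathbb E\sum_lW_l^2$, and $\mathbb E[\pi\mid Z]=\langle w,R\rangle$. Conditioning also on characteristics and weights gives

$$\mathbb E\operatorname{Var}(\pi\mid Z)\ge\mathbb E\sum_lW_l^2\varepsilon_l^2\ge\mathbb E\sum_lW_l^2.$$

This proves the first claim. For a sort, $w=w_n^s$ and $\sum_l W_l^2=2/\nu\ge20/n$.

For the upper bound, let $r_+$ and $r_-$ be the returns of the stocks just outside the two legs. Deleting stock $l$, with $\nu$ held fixed, changes the return by $\pm(r_l-r_\pm)/\nu$ if $l$ is in a leg, and by zero otherwise. The Efron–Stein inequality, given $Z$, yields

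$$\mathbb E\operatorname{Var}(\pi_n\mid Z)\le\frac2{\nu^2}\big(n\kappa+\nu\,\mathbb Er_+^2+\nu\,\mathbb Er_-^2\big).$$

Here $\mathbb Er_\pm^2$ is the integral of $\mathbb E[r^2\mid U=u]$ against the Beta density of an order statistic. That density is at most $C\sqrt n$ everywhere, and at most $C$ at distance more than 0.03 from its cutoff. Both upper bounds follow. □

A *randomized score in $\mathcal S_m$* attaches an independent uniform variable $u_i$ to each characteristic, and has terms $f_i(x_i,u_i)$ and $f_{ij}(x_i,u_i,x_j,u_j)$. One $u_i$ can supply any number of independent draws.

A score is *attainable with $m$ interactions* if, for each $n$, randomized scores in $\mathcal S_m$ reproduce its ranking with probability arbitrarily close to one. The next lemma removes the randomization, in the spirit of Dvoretzky et al. (1951).

**Lemma 2.** *Let $s$ be attainable with $m$ interactions, and let $Y$ be a square-integrable function of $Z$. For each $n$, deterministic scores in $\mathcal S_m$ approximate $\mathbb E\pi_n(s)$, $\mathbb E\pi_n(s)^2$, and $\mathbb E[\pi_n(s)Y]$ simultaneously and arbitrarily well.*

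*Proof.* Weights are bounded and returns are square-integrable. The three moments are therefore stable under changes of ranking that have small probability.

We may thus take $s$ to be a randomized score in $\mathcal S_m$. Adding a tiny independent uniform term removes ties. Approximating each term in probability, we may then take $s$ to be a nonconstant polynomial in $(x,u)$. The weights are now continuous outside a closed null set.

Replace $u_i$ by the fractional part $\{jx_i\}$. For any integrable $h$ on $[0,1]^{np}$, the image of $h(X)\,dX$ under $X\mapsto(X,\{jX\})$ converges weakly to $h(X)\,dX\,du$ as $j\to\infty$, by the Riemann–Lebesgue lemma. Each moment is a finite sum of integrals of weights, or products of two weights, against such measures. Hence each converges. □

### A.2 Proof of Theorem 1

**Lemma 3.** *Fix a regular grid on $[0,1]^p$. There are constants $\gamma,C_0>0$ with the following property. For every mean-zero $w$ that is constant on cells and satisfies $|w|\le1/3$, some randomized score in $\mathcal S_0$ is regular with constant $C_0$ and satisfies*

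$$\mathbb E[\psi(U)\mid x]=10\gamma\, w(x).$$

*The joint law of $x$ and this score is continuous in $w$, in total variation.*

*Proof.* Let $j_i\in\{1,\dots,G\}$ be the bin of $x_i$, and let $\sigma_i$ be independent random signs. Set

$$t=\sum_i\sigma_ij_i(2G+1)^{i-1},\qquad \bar t=(2G+1)^p,\qquad\gamma=\frac1{10(\bar t+1)}.$$

Then $|t|<\bar t$ and $\mathbb E[t\mid x]=0$. By uniqueness of expansions with digits in $[-G,G]$, $t$ determines the cell of $x$.

Define $H$ on the possible values of $t$ by $H(t)=w(x)$. Set it to zero at other integers and interpolate linearly. Since $|H|\le1/3$, the function $y+H(y)$ is increasing. We can therefore choose an independent $\xi$ with

$$\Pr(\xi>-y)=0.1+\gamma\big(y+H(y)\big)\qquad\text{for }|y|\le\bar t.$$

Spread the mass above $\bar t$ uniformly on $[\bar t,2\bar t]$. Of the mass below $-\bar t$, spread 0.1 uniformly on $[-5\bar t,-4\bar t]$ and the rest uniformly on $[-2\bar t,-\bar t]$.

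Let $s=t+\xi$, with $\xi$ drawn from $u_1$. The event $\{s<-3\bar t\}$ has probability 0.1 and is independent of $x$, so it is the bottom decile. Also

$$\Pr(s>0\mid x)=0.1+\gamma\,\mathbb E[t+H(t)\mid x]=0.1+\gamma w(x).$$

This has mean 0.1, so $\{s>0\}$ is the top decile, and the formula follows.

The pair $(t,\xi)$ reveals only the cell of $x$. Regularity therefore holds with $C_0$ equal to the reciprocal of the smallest positive cell probability. The density of $\xi$ is continuous in $w$, which gives the last claim. □

For $w$ and $s$ as in Lemma 3, Lemma 1 gives

$$\mathbb E\big(\pi_n(s)-10\gamma\langle w,R\rangle\big)^2\le\kappa\|\psi_n-\psi\|_{L^2(0,1)}^2+CC_0\kappa/n\longrightarrow0.$$

Mean-zero grid functions are dense among mean-zero functions, and $\mathbb E\langle w,R\rangle^2\le\kappa\|w\|^2$. Lemma 2 and a diagonal argument prove part 1.

Part 1 implies $\liminf_n\mathrm{SR}_n^{(0)}\ge\Gamma(N)$ for every $N$. Since $\mathrm{SR}_n^{(0)}\le\mathrm{SR}_n^*\le\Gamma(n)$, both sequences converge to $\sup_N\Gamma(N)$. □

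### A.3 Proof of Theorem 2: upper bounds

Let $\mathcal B\subset V_k$ be the span of the centered loadings, and let $\Pi$ be the orthogonal projection on it. If $\mathcal B=\{0\}$, all Sharpe ratios are zero.

Otherwise, $\langle w,R\rangle=\langle\Pi w,R\rangle$ for mean-zero $w$. The supremum defining $\Gamma(N)$ can therefore be taken over unit vectors $y\in\mathcal B$. Lemmas 1 and 2 give the following criterion.

**Lemma 4.** *Suppose that, for each unit $y\in\mathcal B$, some score is attainable with $m$ interactions, is regular with constant $C_0$, and satisfies $\Pi w_n^s=\delta' y$ with $\delta'\ge\delta>0$. Then $\mathrm{SR}_n^{(m)}\ge\mathrm{SR}_N^*$ whenever $n\ge CC_0\kappa N/\delta^2$.*

**Upper bound in part 3.** Expand an orthonormal basis of $\mathcal B$ in the $e_\alpha$. The coefficient matrix has orthonormal columns and $O(p^k)$ rows. Choose $\dim\mathcal B$ rows with maximal absolute determinant, as in Goreinov and Tyrtyshnikov (2001).

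By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. The chosen submatrix therefore has smallest singular value at least $c(Kp^k)^{-1/2}$. Hence each unit $y\in\mathcal B$ equals $\Pi v$, where $v$ is a combination of the chosen $e_\alpha$ and $\|v\|\le C_Kp^{k/2}$.

These $e_\alpha$ involve at most $kK$ characteristics. Let $\mathcal V$ be the span of all nonconstant products of basis functions in those characteristics. Its dimension is at most $C_K$.

For $v$ in the unit ball of $\mathcal V$, apply Lemma 3 on those characteristics to $w=c_0\,\mathbb E[v\mid\text{cell}]$, where $c_0$ ensures $|w|\le1/3$. Let $\Phi(v)$ be the projection of $w_n^s/(10\gamma c_0)$ on $\mathcal V$. The map $\Phi$ is continuous. If the grid is fine enough and $n\ge C_K$, then $\|\Phi(v)-v\|\le1/2$ on the unit ball. None of these choices depends on $p$.

For $\|v_0\|\le1/2$, Brouwer's theorem gives a fixed point of $v\mapsto v_0+v-\Phi(v)$. So the range of $\Phi$ contains the ball of radius $1/2$. Since $w_n^s$ depends only on the chosen characteristics, $\Pi w_n^s=10\gamma c_0\,\Pi\Phi(v)$. Lemma 4 applies with $\delta^{-1}=C_Kp^{k/2}$. □

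**Mixtures of additive thresholds.** Let $\mathcal C$ be the convex hull of the functions $\mathbb E[\operatorname{sgn}t\mid x]$, where $t$ is a randomized additive score that is almost surely nonzero. Such hulls are familiar from Barron (1993). The set $\mathcal C$ is symmetric and contains $\pm1$. Put

$$\|v\|_{\mathcal C}=\sup_{g\in\mathcal C}\langle g,v\rangle.$$

We use hypercontractivity for bounded independent ensembles (Mossel et al., 2010, Section 3): for $v\in V_j$ and $q\ge2$,

$$\|v\|_{L^q}\le(C\sqrt q)^j\|v\|.\tag{A.1}$$

In particular, unit elements of $V_1$ have sub-Gaussian tails and $L^1$ norm at least $c$. Unit elements of $V_2$ have exponential tails.

**Lemma 5.** *Let $v\in V_k$.*

1. *If $h$ is a product of at most $k$ univariate basis functions, $a\in V_1$, and $\varphi$ has supremum norm and total variation at most 1, then $|\langle v,h\varphi(a)\rangle|\le C\|v\|_{\mathcal C}$.*
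2. *$\|v\|\le Cp^{(k-1)/2}\|v\|_{\mathcal C}$.*
3. *If $k\ge3$, and $h\in V_{k-2}$ and $Q\in V_2$ have unit norm, then $|\langle v,hQ\rangle|\le Cp^{(k-2)/2}\log p\,\|v\|_{\mathcal C}$.*

*Proof.* For part 1, each factor of $h$, divided by $M$, is the conditional mean of a random sign drawn from the corresponding $u_i$. The product of these signs is a signed sum of at most $2^k$ indicators of sign patterns.

The event that a given pattern occurs and $a>z$ is the event that an additive score is positive: subtract from $a-z$ a large penalty for each mismatched sign. When $\Pr(a=z)=0$, the conditional probability of this event lies in $\mathcal C$. Writing $\varphi$ as a constant plus a mixture of steps, and taking one-sided limits at atoms, proves part 1.

For part 2 and $|\alpha|=k-1$, let $a_\alpha\in V_1$ be obtained by integrating $ve_\alpha$ over the characteristics in $\alpha$. Every coefficient of $v$ is either $\langle v,e_\alpha\rangle$ with $|\alpha|\le k-2$ or a coefficient of some $a_\alpha$. Part 1 gives $|\langle v,e_\alpha\rangle|\le C\|v\|_{\mathcal C}$ and

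$$c\|a_\alpha\|\le\mathbb E|a_\alpha|=\langle v,e_\alpha\operatorname{sgn}a_\alpha\rangle\le C\|v\|_{\mathcal C}.$$

Summing the squares of these $O(p^{k-1})$ bounds proves part 2.

For part 3, group basis functions to write $h=\sum_{|\alpha|\le k-3}e_\alpha a_\alpha$ and $Q=\sum_{|\alpha'|\le1}e_{\alpha'}a'_{\alpha'}$, with orthogonal terms and $a_\alpha,a'_{\alpha'}\in V_1$. By Cauchy–Schwarz,

$$\sum\|a_\alpha\|\le Cp^{(k-3)/2},\qquad\sum\|a'_{\alpha'}\|\le Cp^{1/2}.$$

Since $4aa'=(a+a')^2-(a-a')^2$, it suffices to bound $|\langle v,e_\alpha e_{\alpha'}a^2\rangle|$ by $C\log p\,\|v\|_{\mathcal C}$ when $\|a\|\le2$. Truncating $a^2$ at $C\log p$ changes it by at most $p^{-k}$ in $L^2$. Apply part 1 to the truncation and part 2 to the remainder. □

By part 2, $\|\cdot\|_{\mathcal C}$ is a norm on $\mathcal B$. It is the support function of the symmetric convex set $\Pi\mathcal C$, which therefore contains half of its closure. Also, $g\in\mathcal C$ implies $(g-\mathbb Eg)/2\in\mathcal C$. Consequently:

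> **(D)** Every linear functional on $\mathcal B$ that is bounded by $\|\cdot\|_{\mathcal C}/4$ equals $\langle g,\cdot\rangle$ for some mean-zero $g\in\mathcal C$.

Call $h$ a *gate* if it is a convex combination of products $\prod_iq_i(x_i)$ with $0\le q_i\le1$. Such a product is the probability of passing independent tests, one for each characteristic.

The constants 0 and 1 are gates. So is $2^{-|\alpha|}(1\pm e_\alpha/M^{|\alpha|})$ for $|\alpha|\ge1$, by averaging over sign patterns. Hence $\frac12+\sum_{|\alpha|\le k}c_\alpha e_\alpha$ is a gate with mean in $[0.45,0.55]$ whenever $\sum|c_\alpha|\le c$.

**Lemma 6.** *Let $g\in\mathcal C$ have mean zero, and let $h$ be a gate with mean $\bar h\in[0.45,0.55]$. Let $Q\in V_2$ involve $m'$ pairs, and let $\Lambda>C\|Q\|\log p$. For $n\ge C$, some score is attainable with $p-1+m'$ interactions, is regular with constant 10, and satisfies*

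$$w_n^s=\mathrm{const}+a_ng+b_nh+c_nhQ/\Lambda+\rho.$$

*Here $a_n\ge1/2$, $|b_n|\le C$, and $4\le c_n\le8$. None of $a_n,b_n,c_n,\rho$ depends on $g$. If $Q=0$, then $\rho=0$. If $n\ge C\log p$, then $\|\rho\|\le p^{-k}$.*

*Proof.* From $u_1$, draw independently:

- a component $t$ of the mixture $g$;
- a component of the gate $h$;
- a variable $\xi$ uniform on $[-\Lambda,\Lambda]$;
- a scale $\zeta$, with $\log\zeta$ uniform on $[j,2j]$;
- a regime, which selects the score

$$s=\begin{cases}Q-\exp(3j)+\zeta t&\text{with probability }1/5,\\ Q+\xi-\zeta\cdot\#\{\text{failed tests}\}&\text{with probability }4/5.\end{cases}$$

Apart from $Q$, every term involves only characteristic 1 and one other characteristic.

As $j\to\infty$, the ranking splits into four groups with probability tending to one. From the bottom, they are: the first regime with $t<0$; the first regime with $t>0$; the second regime with a failed test; and the second regime with all tests passed. Within the first three groups, the order is determined by $\zeta$ and is purely random. Within the fourth, it is determined by $Q+\xi$. We take this limiting ranking as our score.

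Given $x$, the groups have probabilities $(1-g)/10$, $(1+g)/10$, $0.8(1-h)$, and $0.8h$. Their population ranks are separated by $0.1$, $0.2$, and $1-0.8\bar h$. Let $A_1,A_2,A_3$ be the averages of $\psi_n$ over the first three rank intervals. Let $u(z)$ be the rank of a stock in the fourth group with $Q+\xi=z$. Then

$$w_n^s=A_1\frac{1-g}{10}+A_2\frac{1+g}{10}+0.8A_3(1-h)+0.8h\,\phi(Q),\qquad\phi(y)=\frac1{2\Lambda}\int_{y-\Lambda}^{y+\Lambda}\psi_n(u(z))\,dz.$$

Thus $a_n=(A_2-A_1)/10\to1$.

By the choice of $\Lambda$, $\Pr(|Q|>\Lambda/20)\le0.01$. It follows that $u(z)\ge0.96$ for $z\ge0.95\Lambda$, and $0.56\le u(z)\le0.68$ for $z\le-0.95\Lambda$. Hence

$$\phi'(y)=\frac{n/\nu+O(e^{-cn})}{2\Lambda}\qquad\text{for }|y|\le\Lambda/20,$$

while $|\phi'|\le20/\Lambda$ everywhere. Expanding $\phi$ at zero gives the stated form, with $b_n=0.8(\phi(0)-A_3)$, $c_n=0.4n/\nu$, and

$$|\rho|\le Ce^{-cn}+C(|Q|/\Lambda)1\{|Q|>\Lambda/20\}.$$

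The exponential tail of $Q$ gives the bound on $\|\rho\|$.

Near the lower cutoff, $U$ reveals only a group of probability 0.1. Near the upper cutoff, $|z|<0.95\Lambda$. There the conditional density of $x$ is proportional to $h\,1\{|z-Q|\le\Lambda\}$, whose mean is at least 0.44. This proves regularity. □

**Proof of part 1.** By (D) and Lemma 5, each unit $y\in\mathcal B$ admits a mean-zero $g\in\mathcal C$ with $\Pi g=cp^{-(k-1)/2}y$. Apply Lemma 6 with $Q=0$ and $h=1/2$, and then Lemma 4. No constant depends on $K$. □

Part 2 faces an obstacle. The pairwise terms not involving characteristic 1 cannot depend on the regime, so only one $Q$ is available. The next lemma shows that one is enough, up to an error that $g$ can hedge. It uses row sampling, as in Drineas et al. (2006).

Let $D=\dim V_{k-2}\asymp p^{k-2}$. Define the matrix

$$T^v=\big(\langle v,e_\alpha e_{\alpha'}\rangle\big)_{|\alpha|\le k-2,\ |\alpha'|\le2}.$$

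Identifying functions with coefficient vectors, we have $h^\top T^vQ=\langle v,hQ\rangle$. Every coefficient of $v\in V_k$ appears in $T^v$, so $\|T^v\|_F\ge\|v\|$.

**Lemma 7.** *Let $k\ge3$, and let $y\in\mathcal B$ be a unit vector. There is $h_*\in V_{k-2}$ whose absolute coefficients sum to at most $C_K\sqrt D$, and $Q_*\in V_2$ with $Q_*\perp\mathcal B$ and $\|Q_*\|\le C_K$, such that*

$$|\langle v,h_*Q_*\rangle-\langle v,y\rangle|\le C_K\|T^v\|_{\mathrm{op}}\qquad\text{for all }v\in\mathcal B.$$

*Proof.* Let $\mathcal T=\{T^v:v\in\mathcal B\}$, with Frobenius-orthonormal basis $T^1,\dots,T^{K'}$. Write $T_\alpha$ for a row of $T$, and define probabilities

$$q_\alpha=\frac1{2D}+\frac1{2K'}\sum_a|T^a_\alpha|^2.$$

Then $|T_\alpha|^2\le2Kq_\alpha\|T\|_F^2$ on $\mathcal T$. Draw $\alpha_1,\dots,\alpha_S$ independently from $q$, together with random signs $\sigma_j$, and set

$$h_*=\sum_{j=1}^S\sigma_jq_{\alpha_j}^{-1/2}e_{\alpha_j}.$$

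Its absolute coefficients sum to at most $S\sqrt{2D}$.

Let $\Pi_2$ be the orthogonal projection in $V_2$ onto the projection of $\mathcal B$ on $V_2$. It has rank at most $K$. For $Y\in\mathcal T$, put $Q_Y=S^{-1}(I-\Pi_2)Y^\top h_*$. Then $Q_Y\perp\mathcal B$ and $\|Q_Y\|\le\sqrt{2K}\|Y\|_F$.

Write $h_*^\top TQ_Y=\mathcal D(T,Y)+\mathcal E(T,Y)$, where

$$\mathcal D(T,Y)=\frac1S\sum_j\frac{\langle T_{\alpha_j},Y_{\alpha_j}\rangle}{q_{\alpha_j}},$$

$$\mathcal E(T,Y)=\frac1S\sum_{i\ne j}\sigma_i\sigma_j\frac{\langle T_{\alpha_i},Y_{\alpha_j}\rangle}{\sqrt{q_{\alpha_i}q_{\alpha_j}}}-\frac1S\langle\Pi_2T^\top h_*,Y^\top h_*\rangle.$$

The summands of $\mathcal D$ are i.i.d., bounded by $2K\|T\|_F\|Y\|_F$, and have mean $\langle T,Y\rangle_F$. For some $S\le C_K$, the form $\mathcal D$ is therefore within $1/2$ of the Frobenius inner product, in operator norm, with probability at least $3/4$.

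Each summand in the first term of $\mathcal E$ has second moment $\|TY^\top\|_F^2\le\|T\|_{\mathrm{op}}^2\|Y\|_F^2$. For the second term,

$$\mathbb E|\Pi_2T^\top h_*|^2=S\|T\Pi_2\|_F^2\le SK\|T\|^2_{\mathrm{op}}.$$

Hence $\mathbb E|\mathcal E(T,Y)|\le C_K\|T\|_{\mathrm{op}}\|Y\|_F$. Apply Markov's inequality with $Y$ in the orthonormal basis and $T$ in an Auerbach basis for $\|\cdot\|_{\mathrm{op}}$. The latter consists of unit vectors whose coordinate functionals have norm one. With probability at least $3/4$, we obtain $|\mathcal E(T,Y)|\le C_K\|T\|_{\mathrm{op}}\|Y\|_F$ for all $T,Y\in\mathcal T$.

Fix an outcome in both events. The functional $T^v\mapsto\langle v,y\rangle$ has Frobenius dual norm at most one. It thus equals $\mathcal D(\cdot,Y)$ for some $Y$ with $\|Y\|_F\le2$. Take $Q_*=Q_Y$. □

**Upper bound in part 2.** For $m<2p$, use part 1. Suppose $m\ge2p$, fix a unit $y\in\mathcal B$, and let $\theta>0$ be a small constant depending on $K$.

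For $k\ge3$, take $Q_*$ from Lemma 7 and the gate $h=\frac12+\theta h_*/\sqrt D$. For $k=2$, take $h=1/2$ and $Q_*=2\theta y$. In both cases, Lemma 5 gives, for $v\in\mathcal B$,

$$\Big|\langle v,hQ_*\rangle-\frac\theta{\sqrt D}\langle v,y\rangle\Big|\le C_K\log p\,\|v\|_{\mathcal C},\qquad|\langle v,h\rangle|\le C_K\theta\|v\|_{\mathcal C}.\tag{A.2}$$

Split $Q_*$ into $G\le C_Kp^2/m$ orthogonal pieces $Q_j$, each involving at most $m/(2K+2)$ pairs. By Carathéodory's theorem for cones, the sum of the vectors $(\Pi(hQ_j),\|Q_j\|)$ is a nonnegative combination of at most $K+1$ of them. The same combination of the $Q_j$ gives a function $Q$ with at most $m/2$ pairs and

$$\Pi(hQ)=\Pi(hQ_*),\qquad\|Q\|\le\sum_j\|Q_j\|\le\sqrt G\,\|Q_*\|\le C_Kp/\sqrt m.$$

Apply Lemma 6 with $\Lambda=C_1p\log p/\sqrt m$ and $n\ge C\log p$. Put $\delta=c_n\theta/(\Lambda\sqrt D)$. By (A.2) and Lemma 5,

$$\big|\langle w_n^s-a_ng-\delta y,v\rangle\big|\le\big(C_K\theta+C_K/C_1+Cp^{-(k+1)/2}\big)\|v\|_{\mathcal C}.$$

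For small $\theta$, large $C_1$, and large $p$, the right side is at most $\|v\|_{\mathcal C}/8$. The functional on the left does not depend on $g$, so (D) lets us choose $g$ to cancel it exactly.

Then $\Pi w_n^s=\delta y$ with $\delta^{-2}\le C_Kp^k(\log p)^2/m$, and at most $p-1+m/2\le m$ interactions are used. Lemma 4 completes the proof. □

### A.4 Proof of Theorem 2: lower bounds

Take orthonormal mean-zero loadings $\beta_1=v,\beta_2,\dots,\beta_K$ in $V_k$. Let

$$r_l=N^{-1/2}\sum_a\beta_a(x_l)F_a+\varepsilon_l,$$

with independent $F_1\sim\mathcal N(1,1)$, $F_a\sim\mathcal N(0,\tau^2)$ for $a\ge2$, and $\varepsilon_l\sim\mathcal N(0,1)$. Assumptions A1–A3 hold for large $N$.

Let $\bar v$ be the cross-sectional mean of $v(x_l)$. The weights $(v(x_l)-\bar v)/\sqrt N$ give a return whose mean tends to 1 and whose variance tends to 2. So $\mathrm{SR}_N^*\ge0.7$ for large $N$.

For a sort, let $w_\perp$ be the projection of $w_n^s$ on the span of $\beta_2,\dots,\beta_K$. By Lemma 1, its Sharpe ratio is at most

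$$\frac{|\langle w_n^s,v\rangle|}{\sqrt{\tau^2\|w_\perp\|^2+20N/n}}.\tag{A.3}$$

For deterministic $s$, $w_n^s$ is a nondecreasing function of $s(x)$ bounded by 20. Hence, for any mean-zero $X$,

$$|\langle w_n^s,X\rangle|\le40\,\Delta(X,s),\qquad\Delta(X,s)=\sup_z\big|\mathbb E[X\,1\{s>z\}]\big|.\tag{A.4}$$

Below, $e$ is one fixed univariate basis function.

**Lower bound in part 2.** Use one factor, with loading

$$v=\binom pk^{-1/2}\sum_{|S|=k}\sigma_S\prod_{i\in S}e(x_i)$$

and independent random signs $\sigma_S$. Draw independent copies $x^0,x^1$ and uniform bits $b\in\{0,1\}^p$, and set $x_i=x_i^{b_i}$.

In $\mathbb E[v1\{s>z\}]$, each factor $e(x_i)$ may be replaced by

$$e(x_i^{b_i})-e(x_i^{1-b_i})=(2b_i-1)\big(e(x_i^1)-e(x_i^0)\big),$$

because the unused copies are independent and have mean zero. Condition on $x^0,x^1$. For a given set of pairs, $s$ is then a function of $b$ in a linear space of dimension at most $1+p+m$. Its threshold indicators have VC dimension at most $3m$.

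There are at most $p^{2m}$ sets of pairs. The class of all these indicators therefore has $L^2$ covering numbers at most $(Cp/\epsilon)^{Cm}$. By Parseval's identity, the Rademacher process in $\sigma$ indexed by this class has sub-Gaussian increments, with parameter $Cp^{-k/2}$ times the $L^2$ distance. Dudley's entropy bound gives

$$\mathbb E_\sigma\sup_{s\in\mathcal S_m}\Delta(v,s)\le C\sqrt{m\log p/p^k}.$$

See Vershynin (2018, Chapter 8) for both the VC covering bound and the entropy bound.

Fix signs that satisfy this inequality. By (A.3) and (A.4), every sort has Sharpe ratio at most 0.1 when $n=\lceil cNp^k/(m\log p)\rceil$, with $c$ small and $N$ large. □

**Lower bound in part 3.** Counting parameters gives only $p^{k-1}$ here. The missing factor comes from a constraint on the *directions* in which an additive sort can have exposure.

Take disjoint blocks of characteristics $B_{a,j}$, for $a\le k$ and $j\le J$. For $z\in\mathbb R^J$, put

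$$X_z=\prod_{a=1}^k\Big(\sum_{j=1}^Jz_j\sum_{i\in B_{a,j}}e(x_i)\Big).$$

**Proposition 1.** *For $\eta\in(0,1)$, there is an integer $d_0$, depending only on $k$ and $\eta$, with the following property. For every $J$, all large $p$, and every $s\in\mathcal S_0$, some subspace $\mathcal Z\subset\mathbb R^J$ of codimension at most $d_0$ satisfies*

$$\Delta(X_z,s)\le p^{(k+1)\eta}\qquad\text{for all unit }z\in\mathcal Z.$$

*Proof.* Write $Y_i=f_i(x_i)$ and $E_i=e(x_i)$. We use only that the pairs $(E_i,Y_i)$ are independent, with $\mathbb EE_i=0$ and $|E_i|\le M$. Since $|X_z|\le(Mp)^k$, events of probability at most $p^{-k}$ contribute $O(1)$ to $\Delta$.

We may assume that $s$ has a continuous law. Otherwise, add vanishing Gaussian noise to $Y_1$ and pass to a convergent subsequence of subspaces. This gives the bound at all non-atoms, and then at every threshold by right-continuity.

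*Step 1: Rounding.* Rescale so that the largest probability of an interval of length $p$ equals $p^{-k}$. Replace each $Y_i$ by $\lfloor Y_i\rfloor$. Every threshold event changes with probability at most $p^{-k}$. The new sum is integer-valued and has an atom of mass at least $\varrho=p^{-k-2}$.

*Step 2: Few generators.* This step adapts the greedy argument of Tao and Vu (2009). Let $Y_i'$ be independent copies. For a list $G$ of integers, let $[G]$ be the set of its combinations with coefficients in $\{-1,0,1\}$. Start from the empty list, with $[\emptyset]=\{0\}$. For $i=1,\dots,p$, append $Y_i-Y_i'$ to $G$ whenever it is not in the current $[G]$.

The final list has distinct subset sums. Choosing between $Y_i$ and $Y_i'$ by fair coins reproduces the law of the sum, so $\varrho\le\mathbb E2^{-|G|}$. With $r_0=\lceil\log_2(2/\varrho)\rceil$, this gives $\Pr(|G|\le r_0)\ge\varrho/2$.

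Let $h_i$ be the conditional probability of appending at step $i$. Since $1-h_i/2\le\exp(-h_i/2)$,

$$\mathbb E\Big[2^{-|G|}\exp\Big(\sum_ih_i/2\Big)\Big]\le1.$$

Some outcome therefore has $|G|\le r_0$ and $\sum_ih_i\le C\log p$. Fix its final list $G$. Then $\sum_i\Pr(Y_i-Y_i'\notin[G])\le C\log p$. After subtracting a suitable integer from each $Y_i$, the probabilities $\theta_i=\Pr(Y_i\notin[G])$ also sum to at most $C\log p$.

Call $i$ *exceptional* if $Y_i\notin[G]$ or $\theta_i>1/2$. Let $I$ be the random set of exceptional indices. By Chernoff's bound, $\Pr(|I|>L_1)\le\varrho/2$ for some $L_1=C\log p$.

Let $\mathcal F$ be generated by $I$ and $(E_i,Y_i)_{i\in I}$. Given $\mathcal F$, the other pairs are independent, with their laws conditioned on $Y_i\in[G]$. Write $\mathbb E^0$ for expectation under these laws, setting $E_i=Y_i=0$ under $\mathbb E^0$ when $\theta_i>1/2$. Then

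$$\sum_i|\mathbb E^0E_i|\le2M\sum_i\theta_i\le C\log p.$$

*Step 3: Few scales.* View $G$ as a vector. Consider the constraints $G'\cdot y\ge1$ when $G\cdot y>0$ and $G'\cdot y=0$ when $G\cdot y=0$, over integer vectors with $|y|_\infty\le2p$. They define a nonempty polyhedron containing no line. A vertex, multiplied by the absolute determinant in Cramer's rule, gives an integer solution with

$$|G'|_\infty\le r_0!\,(2p)^{r_0}\le\exp(C\log^2p).$$

This is the classical bound on threshold weights (Muroga, 1971).

Fix a representation $G\cdot y$, with $y\in\{-1,0,1\}^{|G|}$, for each element of $[G]$. Replace each nonexceptional $Y_i=G\cdot y_i$ by $\tilde Y_i=G'\cdot y_i$. The possible values of $\tilde s=\sum_{i\notin I}\tilde Y_i$ have the same order and ties as the original partial sums.

Given $\mathcal F$, a threshold event thus says that $\tilde s$ lies in an integer interval of length at most $\exp(C\log^2p)$. The $L^1$ norm of a Dirichlet kernel is logarithmic in its length, so for every threshold $t$,

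$$\big|\mathbb E[X_z1\{s>t\}\mid\mathcal F]\big|\le C\log^2p\ \sup_\omega\big|\mathbb E[X_z\exp(\mathrm i\omega\tilde s)\mid\mathcal F]\big|.\tag{A.5}$$

*Step 4: Relevant frequencies.* Following Halász (1977), define, for $\omega\in\mathbb R/2\pi\mathbb Z$,

$$\phi_i=\mathbb E^0\exp(\mathrm i\omega\tilde Y_i),\qquad v_i=1-|\phi_i|^2=\mathbb E^0\big[1-\cos\omega(\tilde Y_i-\tilde Y_i')\big],$$

where $\tilde Y_i'$ is an independent copy. Let $\Omega=\{\omega:\sum_iv_i\le L_2\}$, where $L_2$ is a sufficiently large multiple of $\log p$.

For some outcome with $|I|\le L_1$, the sum $\tilde s$ has a conditional atom of mass at least $\varrho/2$. Fourier inversion and $|\phi_i|\le\exp(-v_i/2)$ give

$$\varrho/2\le|\Omega|+\exp\big(-(L_2-L_1)/2\big),$$

where $|\Omega|$ is normalized Lebesgue measure. Hence $|\Omega|\ge\varrho/4$.

For $\omega\notin\Omega$ and $|I|\le L_1$, expand $X_z$ into at most $p^k$ monomials. The transform in (A.5) is then at most $(Mp)^k\exp(-(L_2-L_1-k)/2)\le1$.

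*Step 5: Few directions.* Define the $k\times J$ matrix

$$\Psi_{a,j}(\omega)=\sum_{i\in B_{a,j}}\mathbb E^0\big[E_i\sin\omega(\tilde Y_i-\tilde Y_i')\big].$$

If angles $\vartheta_1,\dots,\vartheta_q$ sum to zero modulo $2\pi$, then $|\sum\sin\vartheta_j|\le q\sum(1-\cos\vartheta_j)$. To see this, set $u_j=\exp(\mathrm i\vartheta_j)-1$. Telescoping $\prod(1+u_j)=1$ gives $|\sum u_j|\le\sum_{i<j}|u_i||u_j|\le\frac q2\sum|u_j|^2$. Therefore

$$\Big\|\sum_{j=1}^q\Psi(\omega_j)\Big\|_F\le Mq^2L_2\qquad\text{whenever }\omega_j\in\Omega\text{ and }\sum_j\omega_j=0.\tag{A.6}$$

Let $d_1=\lceil4(k+3)/\eta\rceil$. Choose $\omega_1,\dots,\omega_{d_1}\in\Omega$ successively, each maximizing the distance $t_j$ of $\Psi(\omega_j)$ from the span of its predecessors. Then $t_1\ge\dots\ge t_{d_1}$.

Suppose that $t_{d_1}>p^\eta$. We claim that the translates $\Omega+3\sum_jn_j\omega_j$, with integers $0\le n_j\le p^{\eta/3}$, are disjoint. Otherwise,

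$$\omega-\omega'+3\sum_jm_j\omega_j=0$$

for some $\omega,\omega'\in\Omega$ and integers $|m_j|\le p^{\eta/3}$, not all zero. The set $\Omega$ is symmetric and $\Psi$ is odd. By (A.6), the matrix $\Psi(\omega)-\Psi(\omega')+3\sum_jm_j\Psi(\omega_j)$ has norm $O(p^{2\eta/3}\log p)$.

Take the largest $j$ with $m_j\ne0$. The distance of this matrix from the span of $\Psi(\omega_1),\dots,\Psi(\omega_{j-1})$ is at least $3t_j-2t_j>p^\eta$. This contradiction proves the claim.

Disjointness gives $p^{d_1\eta/3}\varrho/4\le1$, which is false for large $p$. Hence $t_{d_1}\le p^\eta$, and all of $\Psi(\Omega)$ lies within $p^\eta$ of the span of $d_1$ matrices. Let $\mathcal Z$ be the orthogonal complement of all their rows. Its codimension is at most $d_0=kd_1$, and for unit $z\in\mathcal Z$,

$$\Big|\sum_jz_j\Psi_{a,j}(\omega)\Big|\le p^\eta\qquad\text{for all }\omega\in\Omega\text{ and }a\le k.\tag{A.7}$$

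*Step 6: Conclusion.* Let $\omega\in\Omega$ and $|I|\le L_1$. By conditional independence, the transform in (A.5) is a product of $k$ factors, one for each $a$, and a factor of modulus at most one.

In factor $a$, exceptional indices contribute at most $ML_1$. The others contribute $\sum_iz_{j(i)}\delta_i\prod_{i'\ne i}\phi_{i'}$. Here $\delta_i=\mathbb E^0[E_i\exp(\mathrm i\omega\tilde Y_i)]$, $j(i)$ is the block of $i$, and the indices range over $\bigcup_jB_{a,j}\setminus I$. We have $\delta_i=\delta_i\bar\phi_i\phi_i+\delta_iv_i$ and

$$\big|\delta_i\bar\phi_i-\mathrm i\,\mathbb E^0[E_i\sin\omega(\tilde Y_i-\tilde Y_i')]\big|\le|\mathbb E^0E_i|+Mv_i.$$

Restoring the omitted indices in (A.7) costs at most $ML_1$. Each of the $k$ factors therefore has modulus at most $p^\eta+C\log p$. Together with Steps 1–4, this gives

$$\Delta(X_z,s)\le C\log^2p\,(p^\eta+C\log p)^k+O(1)\le p^{(k+1)\eta}$$

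for large $p$. □

To finish, take $J=4kd_0$ and blocks of size $q=\lfloor p/(kJ)\rfloor$. Put $\ell_{a,j}=q^{-1/2}\sum_{i\in B_{a,j}}e(x_i)$. The $J^k$ products $\ell_{1,j_1}\cdots\ell_{k,j_k}$ are orthonormal. Use as loadings an orthonormal basis of their span whose first element is

$$v=J^{-1/2}\sum_{j=1}^J\ell_{1,j}\cdots\ell_{k,j}.$$

This diagonal choice follows the slice-rank argument of Tao (2016).

Given $s\in\mathcal S_0$, take $\mathcal Z$ from Proposition 1. Some coordinate vector, say the $j$th, has squared distance at most $d_0/J=1/(4k)$ from $\mathcal Z$. Its normalized projection $z$ on $\mathcal Z$ satisfies $z_j>0$ and $z_j^2\ge1-1/(4k)$. Hence

$$\sum_iz_i^k\ge z_j^k-(1-z_j^2)\ge3/4.$$

The unit vector $q^{-k/2}X_z$ lies in the span of the loadings, and its inner product with $v$ is at least $\frac34J^{-1/2}$. By (A.4) and Proposition 1,

$$\tfrac34J^{-1/2}|\langle w_n^s,v\rangle|\le\|w_\perp\|+40q^{-k/2}p^{(k+1)\eta}.$$

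Choose $\tau=30\sqrt J$. By (A.3), every additive sort has Sharpe ratio at most

$$0.05+C_Jp^{-k/2+(k+1)\eta}\sqrt{n/N}.$$

For $n=\lceil Np^{k-(2k+3)\eta}\rceil$, this is below 0.1 once $p$ and $N$ are large. Replacing $\eta$ by $\eta/(2k+3)$ proves the lower bound, with $K_\eta=J^k$. □

### A.5 Proof of Theorem 3

For mean-zero $w$, $\langle w,R\rangle=\langle w,\beta\rangle^\top F$. Cauchy–Schwarz gives $\Gamma(N)\le(\bar F^\top\Sigma^{-1}\bar F)^{1/2}$. By Lemma 1, $\pi_n(\theta^\top g)\to b(\theta)^\top F$ in $L^2$. This proves part 1.

Negating a score exchanges its legs, so $b$ is odd. Moving $\theta$ by $\epsilon$ moves the score and its quantiles by at most $C\epsilon$. By nondegeneracy, the legs change on a set of probability $O(\epsilon)$, so $b$ is Lipschitz.

As in Hobby and Rice (1965), we now use the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of $\mathbb R^K$ to $\mathbb R^{K-1}$ has a zero. Apply it to the component of $b$ orthogonal to $\Sigma^{-1}\bar F$. At a zero, $b(\theta)$ is a multiple of $\Sigma^{-1}\bar F$, and it is nonzero by hypothesis. One of $\pm\theta$ is therefore efficient, which proves part 2.

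For part 3, the perturbed exposure is $b(\theta)+A\,b_g(\theta)$, where $b_g$ is the decile spread of $g$. The map $b_g$ is Lipschitz and $\theta^\top b_g(\theta)>0$, so $|b_g|$ is bounded away from zero.

Fix a $K$-dimensional subspace, and cover its unit sphere by $O(\epsilon^{1-K})$ balls of radius $\epsilon$. If the perturbed exposure vanishes in the ball around $\theta_0$, then $|b(\theta_0)+A\,b_g(\theta_0)|=O(\epsilon)$. Within any bounded set of matrices, this condition has measure $O(\epsilon^K)$. Letting $\epsilon\to0$ shows that the hypothesis of part 2 holds on this subspace for almost every $A$.

There are finitely many choices of $K$ terms, which proves the first claim. By Fubini's theorem, for almost every $A$ the set $\mathcal O$ of efficient vectors also meets almost every $K$-dimensional subspace.

Let $G$ be a $(d-K)\times d$ standard Gaussian matrix, let $\xi\sim\mathcal N(0,I_d)$, and put $a_j=\mathbb E|\mathcal N(0,I_j)|$. The inequality of Gordon (1988) states that, for any subset $\mathcal O$ of the sphere,

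$$\mathbb E\inf_{\theta^*\in\mathcal O}|G\theta^*|\ge a_{d-K}-\mathbb E\sup_{\theta^*\in\mathcal O}\xi^\top\theta^*.$$

The kernel of $G$ is a uniformly distributed $K$-dimensional subspace, so the left side is zero. The length and direction of $\xi$ are independent, and $\sqrt{j-1}\le a_j\le\sqrt j$. Hence, for uniform $\theta$,

$$\mathbb E\sup_{\theta^*\in\mathcal O}\theta^\top\theta^*\ge\frac{a_{d-K}}{a_d}\ge\sqrt{1-\frac{K+1}d}.\qquad\square$$
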